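# Maximum Entropy Approximations of Order About √d Suffice for Classification Under Hidden Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A class conditional density on $d$ discrete features can be approximated by the density of maximum entropy that has the same marginals of order $r$. We ask how large $r$ must be for the resulting plug-in classifier to be nearly optimal. Suppose that the features take at most $q$ values, that the marginals and class probabilities are known exactly, and that every class is a mixture of at most $K$ Naïve Bayes models. We prove that the loss in probability of correct classification is at most $\varepsilon$ once $r\ge\sqrt d\,(\log(dqK)/\varepsilon)^{\kappa}$, where $\kappa$ is a large absolute constant. No separation or identifiability of the components is assumed. The bound also covers binary monotone latent trait models with $m$ continuous traits, for which $\log K=O(m\log d)$. An order proportional to $\sqrt d$ is necessary already for some $K=O(d)$. The upper bound follows from an entropy inequality that holds for every density lying below a sum of $K$ product densities.

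**Keywords:** plug-in classifier, maximum entropy, naïve Bayes, latent class model, Bahadur expansion, Kolmogorov distance of variation

## 1. Introduction

Lewis (1959), Brown (1959) and Ku and Kullback (1969) proposed replacing a large probability table by an extension of its low order marginals. The standard extension is the one of maximum entropy. With marginals of order one it gives the Naïve Bayes classifier, and with marginals of order $d$, the number of features, it gives the Bayes classifier.

Ekdahl and Koski (2006) bound the loss of a plug-in classifier by distances between the true and the approximating densities. They point to the trade-off between the order of the interactions retained and the probability of correct classification. They also note the absence of a theory for classes that split into several simple subclasses, as in Vilalta and Rish (2003). We take these two questions together. If each class consists of $K$ unknown subclasses with independent features, what order makes the maximum entropy classifier nearly optimal?

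The general bound available for this question requires almost all the features. Write $f^{(r)}$ for the approximation of order $r$ to $f$. For a mixture of $K$ product densities, the inequality of Han (1978) bounds the Kullback-Leibler divergence by

$$D(f,f^{(r)})\le (d/r-1)\log K .$$

The right hand side is small only when $r/d$ is close to one.

Other work treats related questions. If all components are point masses, an order of about $\log_2K$ determines $f$ (Kahle, 2010). Chen and Moitra (2019) show that order $2K$ determines a binary mixture among mixtures of the same size, and Gordon et al. (2024) recover the components under separation conditions. These identification results do not apply to $f^{(r)}$, which need not be such a mixture. Austin (2020) approximates densities of small dual total correlation by mixtures of products, in a transportation distance that does not control the classification loss.

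We prove that, given exact marginals of features with at most $q$ values, the order

$$r\ge \sqrt d\,\big(\log(dqK)/\varepsilon\big)^{\kappa}$$

makes the loss at most $\varepsilon$ (Theorem 13). Here $\kappa$ is an absolute constant, which we have not optimized. The classifier uses neither $K$ nor the subclasses. For fixed $\varepsilon$ and for $K$ and $q$ polynomial in $d$, a hidden variable can thus be traded for visible interactions of order $\sqrt d$, up to logarithmic factors. The power $\sqrt d$ cannot be improved (Theorem 14).

The underlying result needs no mixture structure. Suppose only that $f$ lies below a sum of $K$ product densities. Then marginals of order about $\sqrt d$ restrict the entropy almost as much as Han's inequality does with marginals of order $0.99d$ (Theorem 12). Densities with the same low order marginals as $f$ can be far from $f$, but they cannot have much more entropy than this bound allows.

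Several ideas in the proof are borrowed. Analytic continuation for data with missing features comes from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Our cut-off functions adapt the probabilistic polynomials of Beigel et al. (1991) and Tarui (1993). Braverman (2010) multiplied such polynomials by mean square approximations. Gatmiry et al. (2024) approximate posteriors of Gaussian mixtures by separate polynomials near separate clusters, whereas we need one polynomial for all components.

## 2. Organization

Section 3 fixes the notation, and Section 4 gives examples. Section 5 studies functions obtained by averaging over randomly missing features. In Section 6 these are approximated by functions of low order. Section 7 derives the entropy inequality and the performance bound, and Section 8 gives the lower bound on the order.

## 3. Notation, Maximum Entropy Classifiers and Covered Densities

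The feature vector $X$ takes values in $\mathcal X=\times_{i=1}^d\mathcal X_i$, where $|\mathcal X_i|\le q$. We assume $d,q,K\ge2$. A density is a probability mass function, $H$ is the entropy, and logarithms are natural. The constants $\kappa,\kappa_0,\kappa_1,\dots$ and those implied by $O(\cdot)$ are absolute.

For a real function $\phi$ on $\mathcal X$ we write $\|\phi\|=\sum_x|\phi(x)|$ and $\langle\phi,v\rangle=\sum_x\phi(x)v(x)$. For a set $S$ of features, the marginal $\phi_S(x_S)$ is obtained by summing over the other features.

A function has *order at most $r$* if it is a sum of functions of at most $r$ features each. If two densities have the same marginals on all sets of at most $r$ features, they give the same expectation to every such function. We then say that they have the same marginals of order $r$.

**Definition 1** *The approximation $f^{(r)}$ is the density of largest entropy that has the same marginals of order $r$ as $f$. Given class probabilities $P(c)$ and class conditional densities $f(x|c)$, the maximum entropy classifier of order $r$ is*

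$$\hat c_r(x)=\arg\max_c P(c)f^{(r)}(x|c).$$

Let $C$ be the class and $\hat c_B$ the Bayes classifier. Theorem 5 of Ekdahl and Koski (2006) bounds the loss by $\sum_cP(c)\|f(\cdot|c)-f^{(r)}(\cdot|c)\|$. Pinsker's inequality then gives

$$P(\hat c_B(X)=C)-P(\hat c_r(X)=C)\le\sum_cP(c)\sqrt{2D\big(f(\cdot|c),f^{(r)}(\cdot|c)\big)}. \tag{1}$$

By the Pythagorean identity of Csiszár (1975),

$$D(f,f^{(r)})=H(f^{(r)})-H(f). \tag{2}$$

**Definition 2** *A density $f$ is $K$-covered if $f\le P_1+\dots+P_K$ pointwise for some product densities $P_l(x)=\prod_iP_{li}(x_i)$, not necessarily distinct. It is a hidden variable model of size $K$ if $f=\int Q_\theta\,d\pi(\theta)$, where $\pi$ is a probability measure and the $Q_\theta$ are product densities that all lie below the same such sum.*

The dual total correlation of $f$ (Han, 1978) is

$$\Gamma(f)=H(X)-\sum_iH\big(X_i\mid (X_j)_{j\ne i}\big).$$

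A hidden variable model of size $K$ is $K$-covered. Since further conditioning on $\theta$ reduces entropy, it also satisfies

$$\Gamma(f)\le I(X;\theta)\le\int D\Big(Q_\theta,\frac1K\sum_lP_l\Big)d\pi(\theta)\le\log K. \tag{3}$$

## 4. Examples of Covered Densities

**Example 1** Every mixture of $K$ product densities is a hidden variable model of size $K$. This is a class made up of $K$ Naïve Bayes subclasses. The subclasses may overlap, and their parameters need not be identifiable.

**Example 2** In a monotone latent trait model the features are binary and are independent given $\theta\in\mathbb R^m$. The distribution of $\theta$ is arbitrary, and $P(X_i=1|\theta)=F_i(a_i\cdot\theta)$ with monotone $F_i$.

Put $k_i=\lfloor dF_i(a_i\cdot\theta)\rfloor$, and let $P$ be the product density with success probabilities $(k_i+1)/(d+1)$. Then $Q_\theta\le(1+1/d)^dP\le3P$. The vector $(k_i)$ is determined by the position of $\theta$ relative to at most $d^2$ hyperplanes, so it takes at most $(2d^2+1)^m$ values. Hence the model has size $3(2d^2+1)^m$.

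**Example 3** Let $f(x)=2^{-d}(1+\alpha(-1)^{x_1+\dots+x_{r+1}})$ on $\{0,1\}^d$, with $0<\alpha\le1$ and $1\le r<d$. This density is 2-covered and $f^{(r)}$ is uniform. A direct computation gives $D(f,f^{(r)})=\Gamma(f)/r$. Being covered is therefore not enough to make the divergence small, and $\Gamma(f)$ will appear in the general bound.

## 5. Averages over Missing Features

In this section and the next we fix product densities $P_1,\dots,P_K$ and put $\lambda=\log(dK)$. We write

$$h_i(j,l)=1-\sum_y\sqrt{P_{ji}(y)P_{li}(y)},\qquad \Delta(j,l)=\sum_ih_i(j,l),\qquad \|v\|_{4,l}=\big(E_{P_l}|v|^4\big)^{1/4}.$$

A random set has *rate $s$* if it contains each feature independently with probability $s$.

**Definition 3** *Let $S$ have rate $s$. An $s$-average is a function $v(x)=E\,u(S,x_S)$, where $u$ is real and $|u|\le1$. For real $\phi$ we put $[\phi]_s=E\|\phi_S\|$. We call $\phi$ moderate if $\sum_x|\phi(x)v(x)|\le\max_l\|v\|_{4,l}$ for every function $v$.*

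The $s$-averages form a compact, convex and symmetric set. The maximum of $\langle\phi,v\rangle$ over this set is $[\phi]_s$, attained at $u=\operatorname{sgn}\phi_S$. The quantity $[\phi]_s$ is nondecreasing in $s$. A moderate $\phi$ has $[\phi]_s\le\|\phi\|\le1$.

Let $J(x_S)$ be the smallest $j$ that maximizes $(P_j)_S(x_S)$. On the set where $J=j$ we have $(P_l)_S\le\sqrt{(P_l)_S(P_j)_S}$. Hence

$$P_l\big(J(X_S)=j\big)\le\prod_{i\in S}\big(1-h_i(j,l)\big). \tag{4}$$

Let $E_i^j$ average out $x_i$ with respect to $P_{ji}$. For complex $z$ put

$$T_z^jv=\prod_i\big(E_i^j+z(I-E_i^j)\big)v=\sum_{U\subseteq\{1,\dots,d\}}z^{|U|}v^U. \tag{5}$$

At $z=1$ this is the expansion of Bahadur (1961) around $P_j$. The term $v^U$ depends only on $x_U$, and $|v^U|\le2^{|U|}$ if $|v|\le1$.

**Lemma 4** *If a polynomial $F$ satisfies $|F|\le M$ for $|z|\le2$ and $|F|\le\delta$ on $[0,1/2]$, then $|F(1)|\le M^{3/4}\delta^{1/4}$.*

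**Proof** Substitute $z=\frac14+\frac18(w+w^{-1})$. The circle $|w|=1$ is mapped onto $[0,1/2]$, and $w_0=3+\sqrt8$ is mapped to $1$. The circle $|w|=w_0^{4/3}<11$ is mapped into $|z|\le2$. The claim is now Hadamard's three circles theorem. ■

**Lemma 5** *There are absolute constants $s_0\in(0,1/2]$ and $\kappa_0\ge1$ such that every $s$-average $v$ with $0<s\le s_0$ satisfies*

$$\|T_z^jv\|_{4,l}^4\le\prod_i\big(1+\kappa_0s\,h_i(j,l)\big),\qquad |z|\le2 .$$

*For $0\le z\le1$ the function $T_z^jv$ is a $zs$-average.*

**Proof** Mark a missing feature by $*$, so that $u$ is a function on $\times_i(\mathcal X_i\cup\{*\})$. The map $u\mapsto T_z^jv$ is a tensor product of one operator per feature. With $P=P_{li}$ and $Q=P_{ji}$ this operator is

$$Au(y)=(1-s)u(*)+s\big(zu(y)+(1-z)E_Qu\big).$$

For $0\le z\le1$ it is the mean of $u$ at a random symbol, which is copied from $y$ with probability $zs$ and is otherwise drawn without regard to $y$. This proves the last claim.

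Put $h=h_i(j,l)$, $R=(P+Q)/2$ and $\nu=sR+(1-s)\delta_*$. By Fubini's theorem it suffices to prove, for complex functions $u$ of one symbol, that

$$E_P|Au|^4\le(1+\kappa_0sh)\,E_\nu|u|^4. \tag{6}$$

Write $u=m+u_0$ with $m=E_\nu u$, and let $\sigma_k=E_\nu|u_0|^k$. Then $Au=m+Y$, where

$$Y=s\big(zu_0+(1-z)E_Qu_0-E_Ru_0\big).$$

Since $P,Q,R\le2\nu/s$, we have $E_P|Y|^k\le2\cdot6^ks^{k-1}\sigma_k$ for $k=2,4$. Moreover $E_PY=s(z-\frac12)\sum(P-Q)u_0$ and $\sum(P-Q)^2/R\le8h$. The Cauchy-Schwarz inequality gives $|E_PY|\le8\sqrt{sh\sigma_2}$.

For complex $w$ we have the identity

$$|m+w|^4-|m|^4-4|m|^2\operatorname{Re}\bar mw=2|m|^2|w|^2+\big(2\operatorname{Re}\bar mw+|w|^2\big)^2 .$$

Its right hand side lies between $1/5$ and $10$ times $|m|^2|w|^2+|w|^4$. Put $\Sigma=|m|^2\sigma_2+\sigma_4$. Taking $w=u_0$ gives $E_\nu|u|^4\ge|m|^4+\Sigma/5$. Taking $w=Y$ gives

$$E_P|Au|^4\le|m|^4+32|m|^3\sqrt{sh\sigma_2}+O(s)\Sigma\le\big(1+O(sh)\big)|m|^4+\big(\tfrac1{10}+O(s)\big)\Sigma .$$

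This proves (6) when $s$ is below an absolute constant. ■

The next lemma passes from almost complete feature vectors to sparse ones.

**Lemma 6** *If $\phi$ is moderate and $0<\eta,t\le1/2$, then $[\phi]_{1-\eta}\le K^2[\phi]_t^{\beta}$, where $\beta=(\eta t)^{\kappa_1}$.*

**Proof** Let $0<s<1$, $b=s(1-s)/(2\kappa_0)$ and $a=s-bs_0$. Then $a+b\le1$ and $b\kappa_0s_0\le s/2\le a$. Assign each feature independently to a set $A$ with probability $a$, to a set $B$ with probability $b$, and otherwise to neither. Let $B'\subseteq B$ have rate $s_0$ within $B$, so that $A\cup B'$ has rate $s$. Put

$$v_{A,B}(x)=E_{B'}\operatorname{sgn}\phi_{A\cup B'}(x_{A\cup B'}).$$

For fixed $x_A$ this is an $s_0$-average of $x_B$. Let $T_z^j$ act on the features in $B$ only, and define

$$w_{j,z}=\mathbf 1\{J(x_A)=j\}\,T_z^jv_{A,B},\qquad F(z)=E_{A,B}\sum_j\langle\phi,w_{j,z}\rangle .$$

Then $F(1)=[\phi]_s$.

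For $z\in[0,1/2]$ and fixed $x_A$, the function $\sum_jw_{j,z}$ is a $zs_0$-average of $x_B$. Therefore $|F(z)|\le[\phi]_{a+bzs_0}\le[\phi]_{s'}$, where $s'=s-bs_0/2$.

For $|z|\le2$ we use (4), Lemma 5 and the independence of $X_A$ and $X_B$ under $P_l$. With $h_i=h_i(j,l)$ they give

$$E_{A,B}\|w_{j,z}\|_{4,l}^4\le E_{A,B}\prod_{i\in A}(1-h_i)\prod_{i\in B}(1+\kappa_0s_0h_i)=\prod_i(1-ah_i+b\kappa_0s_0h_i)\le1 .$$

Since $\phi$ is moderate, $|F(z)|\le\sum_{j,l}E_{A,B}\|w_{j,z}\|_{4,l}\le K^2$. Lemma 4 now yields

$$[\phi]_s/K^2\le\big([\phi]_{s'}/K^2\big)^{1/4}.$$

The step from $s$ to $s'$ multiplies the odds $s/(1-s)$ by at most $1-s_0/(8\kappa_0)$. Starting from $1-\eta$, the rate falls below $t$ after $O(\log(1/(\eta t)))$ steps. Each step divides the exponent by four, which proves the lemma. ■

We also need to multiply averages.

**Lemma 7** *Let $w$ be a product of at most $n$ functions, each a $(1-\eta)$-average, where $0<\eta<1$. For every real $\phi$ and $0<\delta\le1/4$,*

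$$|\langle\phi,w\rangle|\le\delta\|\phi\|+\delta^{-(2n)^5}[\phi]_{1-\eta/(2n)^3}.$$

**Proof** First take two averages $v=Eu$ and $v'=Eu'$. For fixed $x$, expand $u(S,x_S)$ and $u'(S,x_S)$ in the orthonormal product basis of the independent indicators of $S$. Call the coefficients $\hat u_x(U)$ and $\hat u'_x(U)$, and put

$$G_\rho(x)=\sum_U\rho^{|U|}\hat u_x(U)\hat u'_x(U).$$

Then $G_0=vv'$, and $|G_\rho|\le1$ for $|\rho|\le1$.

For $0\le\rho\le1$ we have $G_\rho(x)=E\,u(S,x_S)u'(S',x_{S'})$. Here each indicator of $S'$ is copied from $S$ with probability $\rho$ and is otherwise drawn anew. The set $S\cup S'$ has rate at most $1-\rho\eta$, so $|\langle\phi,G_\rho\rangle|\le[\phi]_{1-\rho\eta}$. Lemma 4 with $\rho=(1-z)/3$ gives, for every $\gamma>0$,

$$|\langle\phi,vv'\rangle|\le\|\phi\|^{3/4}[\phi]_{1-\eta/6}^{1/4}\le\gamma\|\phi\|+\gamma^{-3}[\phi]_{1-\eta/6}. \tag{7}$$

We show by induction that a product $w$ of $2^k$ averages satisfies

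$$|\langle\phi,w\rangle|\le\delta\|\phi\|+\delta^{-22^k}[\phi]_{1-\eta/6^k} \tag{8}$$

for all $\phi$ and all $\delta\le1/4$. The case $k=0$ is immediate.

Let $w$ and $w'$ be two such products and put $\alpha=22^k$. The right hand side of (8) is the support function of a sum of two compact convex sets. So (8), with $\delta^2$ in place of $\delta$, provides $(1-\eta/6^k)$-averages $v$ and $v'$ with

$$|w-\delta^{-2\alpha}v|\le\delta^2,\qquad|w'-\delta^{-2\alpha}v'|\le\delta^2 .$$

Since $|w|,|w'|\le1$, it follows that $|ww'-\delta^{-4\alpha}vv'|\le3\delta^2$. By (7) with $\gamma=\delta^{4\alpha+2}$,

$$|\langle\phi,ww'\rangle|\le4\delta^2\|\phi\|+\delta^{-16\alpha-6}[\phi]_{1-\eta/6^{k+1}}.$$

This implies (8) for $k+1$. Finally choose $k$ with $n\le2^k<2n$, and pad the product with the constant average $1$. ■

## 6. Approximating Averages by Functions of Low Order

By Lemma 5, a truncated Bahadur expansion of a sparse average around $P_j$ is accurate under the components near $P_j$. Under distant components it can be very large. We suppress these by a cut-off function built from counts.

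A *count* is a function $N(x)=\sum_i\mathbf 1\{x_i\in A_i\}$ with $A_i\subseteq\mathcal X_i$. If it has mean $\mu$ under a product density, then

$$P\big(|\sqrt N-\sqrt\mu|>W\big)\le2e^{-W^2}. \tag{9}$$

This is Chernoff's bound combined with the inequality $n\log(n/\mu)-n+\mu\ge(\sqrt n-\sqrt\mu)^2$.

The following lemma is a version of the quantization bound for the Hellinger distance in Pensia et al. (2024).

**Lemma 8** *Let $G$ be the maximum of $|\sqrt{E_{P_j}N}-\sqrt{E_{P_l}N}|$ over all counts. Then*

$$G^2/2\le\Delta(j,l)\le1+G^2\log d .$$

**Proof** We have $2\Delta(j,l)=\sum_{i,y}(\sqrt{P_{ji}(y)}-\sqrt{P_{li}(y)})^2$, so the first inequality is the Euclidean triangle inequality.

By symmetry we may assume that the pairs $(i,y)$ with $P_{ji}(y)>P_{li}(y)$ contribute at least half of this sum. For these pairs put $\gamma=1-\sqrt{P_{li}(y)/P_{ji}(y)}$. The pairs with $\gamma\ge\tau$ define a count. If its mean under $P_j$ is $\mu(\tau)$, its mean under $P_l$ is at most $(1-\tau)^2\mu(\tau)$. Hence $\mu(\tau)\le\min(d,G^2/\tau^2)$, and

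$$\Delta(j,l)\le\sum P_{ji}(y)\gamma^2=\int_0^12\tau\mu(\tau)\,d\tau\le1+G^2\log d .$$

In the last step the integral is split at $d^{-1/2}$. ■

We use one standard fact about polynomials. For $0<\gamma,\delta<1/2$ there is a polynomial of degree $O(\gamma^{-1}\log(1/\delta))$ that maps $[-1,1]$ into $[0,1]$ and is within $\delta$ of $\mathbf 1\{y>0\}$ for $\gamma\le|y|\le1$. See Diakonikolas et al. (2010) or Gilyén et al. (2019).

**Lemma 9** *Let $1\le W\le\sqrt d$. There are a number $M=e^{O(\lambda^4)}$ and functions $V_1,\dots,V_K$ of order $O(\lambda^3W\sqrt d)$ such that $|V_j|\le M$ and*

$$\|V_j-1\|_{4,l}\le Me^{-W^2/4}\quad\text{if }\Delta(j,l)\le8W^2,$$

$$\|V_j\|_{4,l}\le Me^{-W^2/4}\quad\text{if }\Delta(j,l)\ge\kappa_2\lambda^3W^2 .$$

**Proof** Fix $j$. Call $l$ *near* in the first case and *far* in the second. For each $a\le K$ let $N_a$ attain the maximum in Lemma 8 for the pair $(j,a)$. Put

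$$y_a=\sqrt{E_{P_j}N_a},\qquad g_{la}=\big|\sqrt{E_{P_l}N_a}-y_a\big|,\qquad m=\lceil\log_2K\rceil .$$

By Lemma 8, a near $l$ has $g_{la}\le4W$ for all $a$. If $\kappa_2$ is large enough, a far $l$ has $g_{ll}>4(m+1)W$.

*Thresholds.* For every real $b$ there is an even polynomial $\sigma_b$ of degree $O(W\sqrt d)$ with the following properties on $[-\sqrt d,\sqrt d]$. It takes values in $[0,1]$, it is within $e^{-W^2}/2$ of $1$ where $|y|\le b-W$, and it is within $e^{-W^2}/2$ of $0$ where $|y|\ge b+W$. For $|b|>2\sqrt d$ a constant will do. Otherwise we multiply the step polynomials in $(b-y)/(4\sqrt d)$ and $(b+y)/(4\sqrt d)$, with $\gamma=W/(4\sqrt d)$ and $\delta=e^{-W^2}/4$.

For $1\le k\le m$ put

$$\chi_{ak}=1-\sigma_{y_a+(4k+2)W}(\sqrt{N_a})\,\big(1-\sigma_{y_a-(4k+2)W}(\sqrt{N_a})\big).$$

This is a polynomial in $N_a$. It has order $O(W\sqrt d)$ and takes values in $[0,1]$.

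Let $\mathcal T_l$ be the event that $|\sqrt{N_a}-\sqrt{E_{P_l}N_a}|\le W$ for all $a$. On this event

$$\chi_{ak}\le e^{-W^2}\ \text{ if }g_{la}\le4kW,\qquad\chi_{ak}\ge1-e^{-W^2}\ \text{ if }g_{la}>4(k+1)W. \tag{10}$$

*Isolation.* Let $I_l(k)=\{a:g_{la}>4kW\}$. Say that a pair $(k,F)$, with $F\subseteq\{1,\dots,K\}$, *isolates* $l$ if $F\cap I_l(k)$ has exactly one element and this element lies in $I_l(k+1)$.

For a far $l$ the set $I_l(m+1)$ is not empty, while $|I_l(1)|\le2^m$. Hence $|I_l(k)|\le2|I_l(k+1)|$ for some $k\le m$. Choose $p\in\{2^{-1},\dots,2^{-m-1}\}$ with $1/4<p|I_l(k)|\le1/2$. A random set $F$ of rate $p$ then isolates $l$ with probability at least

$$p|I_l(k+1)|\big(1-p|I_l(k)|\big)\ge1/16 .$$

If $k$ and $p$ are drawn uniformly, each far $l$ is thus isolated with probability at least $1/(16m(m+1))$. By a union bound, there is a list of $n_0=O(\lambda^3)$ pairs such that every far $l$ is isolated by some pair on the list.

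*The cut-off.* Take the product over this list,

$$V_j=\prod_{(k,F)}\Big(1-\sum_{a\in F}\chi_{ak}\Big).$$

It has the stated order, and $|V_j|\le K^{n_0}$.

If $l$ is near, then by (10) every factor is within $Ke^{-W^2}$ of $1$ on $\mathcal T_l$. Hence $|V_j-1|\le n_0K^{n_0}e^{-W^2}$ there. If $l$ is far, an isolating factor is within $Ke^{-W^2}$ of $0$ on $\mathcal T_l$. Hence $|V_j|\le K^{n_0}e^{-W^2}$ there. By (9) the complement of $\mathcal T_l$ has $P_l$-probability at most $2Ke^{-W^2}$, and both estimates follow. ■

**Lemma 10** *Let $t=\kappa_3\lambda^{-4}$, with $\kappa_3>0$ sufficiently small, and let $1\le W\le\sqrt d$. For every $t$-average $v$ there is a function $p$ of order $O(\lambda^3W\sqrt d)$ with*

$$\max_l\|v-p\|_{4,l}\le\exp\big(O(\lambda^4)-tW^2\big).$$

**Proof** We require $\kappa_3\le s_0$ and $(\kappa_0\kappa_2+1)\kappa_3\le1/24$. Split $v=\sum_jv_j$, where

$$v_j=E\,u(S,x_S)\mathbf 1\{J(x_S)=j\}.$$

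Each $v_j$ is a $t$-average. By (4),

$$\|v_j\|_{4,l}^4\le E_{P_l}|v_j|\le e^{-t\Delta(j,l)}. \tag{11}$$

Let $w_j$ be the sum of the terms with $|U|\le n$ in the expansion (5) of $v_j$ around $P_j$, where $n=\lfloor W^2/(8\log(3d))\rfloor$. Then $|w_j|\le(3d)^n\le e^{W^2/8}$. Lemma 5 and Cauchy's estimates on the circle $|z|=2$ give

$$\|w_j-v_j\|_{4,l}\le2^{-n}e^{\kappa_0t\Delta(j,l)}\le2\exp\Big(\kappa_0t\Delta(j,l)-\frac{W^2}{24\lambda}\Big). \tag{12}$$

Put $p=\sum_jV_jw_j$. It has the stated order, since $n\le W\sqrt d$. We estimate the two terms in

$$V_jw_j-v_j=V_j(w_j-v_j)+(V_j-1)v_j$$

in the norm $\|\cdot\|_{4,l}$.

1. If $l$ is far, the first term is at most $2e^{W^2/8}Me^{-W^2/4}$ by Lemma 9. Otherwise it is at most $2Me^{-tW^2}$ by (12) and the choice of $\kappa_3$.
2. If $l$ is near, the second term is at most $Me^{-W^2/4}$ by Lemma 9. Otherwise it is at most $(M+1)e^{-2tW^2}$ by (11).

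Since $t\le1/8$, summing over $j$ completes the proof. ■

**Theorem 11** *Let $f$ be $K$-covered, $0<\eta\le1/2$ and $L\ge\log(dK)$. Let $w$ be a product of at most $n$ functions, each a $(1-\eta)$-average. Then there is a function $p$ of order at most $\sqrt d\,(nL/\eta)^{O(1)}$ with*

$$\big(E_f|w-p|^4\big)^{1/4}\le e^{-L}.$$

**Proof** Put $\eta'=\eta/(2n)^3$, $L'=3L((2n)^5+1)$ and $W=(L'/\eta')^{\kappa_4}$, with $\kappa_4$ chosen below. If $W>\sqrt d$, the permitted order exceeds $d$ and we take $p=w$. Otherwise let $r_0=O(\lambda^3W\sqrt d)$ be the bound on the order in Lemma 10.

Let $\phi$ be moderate and orthogonal to all functions of order at most $r_0$. Lemma 10 gives $[\phi]_t\le\exp(O(\lambda^4)-tW^2)$. By Lemma 6,

$$[\phi]_{1-\eta'}\le K^2\exp\big(O(\lambda^4)-(\eta't)^{\kappa_1}tW^2\big).$$

Since $\lambda\le L'$ and $L'/\eta'\ge2$, a large enough absolute constant $\kappa_4$ makes this at most $e^{-L'}$. Lemma 7 with $\delta=e^{-3L}$ then gives $|\langle\phi,w\rangle|\le2e^{-3L}$.

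The moderate functions form the dual unit ball of the seminorm $\max_l\|\cdot\|_{4,l}$. By the Hahn-Banach theorem there is a $p$ of order at most $r_0$ with $\max_l\|w-p\|_{4,l}\le2e^{-3L}$. As $f\le\sum_lP_l$, the error under $f$ is at most $2K^{1/4}e^{-3L}\le e^{-L}$. ■

## 7. Bounding the Loss of the Maximum Entropy Classifier

To bound the entropy of a density $g$, it is enough to predict each feature well from the preceding ones. We build the predictor from $f$ and use only functions of low order, so that its performance carries over to $g$.

The normalizing constant of the predictor is not of low order. We therefore approximate the powers in its Taylor series one at a time. The multiplicative relations between these approximations can be tested by functions of low order, and so they also hold approximately under $g$.

**Theorem 12** *There is an absolute constant $\kappa_5$ with the following property. Let $f$ be $K$-covered, let $0<\eta,\varepsilon\le1/2$, and let*

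$$r\ge\sqrt d\,\big(\log(dqK/\varepsilon)/\eta\big)^{\kappa_5}.$$

*If $g$ is any density with the same marginals of order $r$ as $f$, and $S$ has rate $1-\eta$, then*

$$H(g)\le\frac{E\,H(f_S)}{1-\eta}+\varepsilon. \tag{13}$$

*Consequently*

$$D(f,f^{(r)})\le2\eta\,\Gamma(f)+\varepsilon. \tag{14}$$

**Proof** Put $\tau=\varepsilon/(5d)$ and $B=\log(q/\tau)$. Let $n$ be the least even integer with $n\ge e^2B$, and put

$$R=30q^2ne^B/\tau,\qquad\delta=R^{-n-1}.$$

With $\Lambda=\log(dqK/\varepsilon)$ we have $n=O(\Lambda)$ and $\log(1/\delta)=O(\Lambda^2)$.

Let $e_n(w)=\sum_{a=0}^nw^a/a!$. Since $n$ is even, $e_n(w)\ge e^w$ for $w\le0$. Also $e_n(w)\ge1+w$ for $w\ge0$. We claim that all real numbers $w_y$ satisfy

$$\log\sum_ye^{w_y}\le\sum_ye_n(w_y)-1. \tag{15}$$

If every $w_y\le0$, this follows from $\log a\le a-1$. If the largest one, say $w_1$, is positive, the left hand side is at most $w_1+\sum_{y\ne1}\min(1,e^{w_y})$, and (15) follows again.

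*The predictor.* Fix $i$ and put $S_i=S\cap\{1,\dots,i-1\}$. For $y\in\mathcal X_i$ define

$$v_y(x)=-\frac1B\,E_S\log\Big((1-\tau)f(X_i=y\mid x_{S_i})+\frac{\tau}{|\mathcal X_i|}\Big),$$

with an arbitrary conditional density on null events. This is a $(1-\eta)$-average of the first $i-1$ features, with values in $[0,1]$. It satisfies

$$B\,E_fv_{X_i}(X)\le E_SH_f(X_i\mid X_{S_i})+2\tau. \tag{16}$$

Jensen's inequality gives $\sum_ye^{-Bv_y}\le1$. On $[-B,0]$ we have $|e_n(w)-e^w|\le B^{n+1}/(n+1)!\le\tau/q$. Therefore

$$\sum_ye_n(-Bv_y)\le1+\tau. \tag{17}$$

The marginal of $f$ on the first $i-1$ features is $K$-covered. Theorem 11 gives functions $p_{y,a}$ of these features, of order at most $r_0=\sqrt d\,(\Lambda/\eta)^{O(1)}$, with

$$\big(E_f|p_{y,a}-v_y^a|^4\big)^{1/4}\le\delta,\qquad1\le a\le n.$$

For $i\le2$ we simply take $p_{y,a}=v_y^a$. Put $p_{y,0}=1$, and choose $\kappa_5$ so that $r\ge4r_0+1$.

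*Transfer to $g$.* Hölder's inequality gives the following bounds under $f$. They concern functions of order at most $4r_0$, so they hold under $g$ as well:

$$E_g\,p_{y,a}^2\le4\quad(a\le n),\qquad E_g\big(p_{y,a+1}-p_{y,1}p_{y,a}\big)^2\le16\delta^2\quad(a<n). \tag{18}$$

Define

$$Z=\log\sum_ye^{-Bp_{y,1}},\qquad Z'=\sum_y\sum_{a=0}^n\frac{(-B)^a}{a!}p_{y,a}-1 .$$

The function $Z'$ has order at most $r_0$. By (17),

$$E_gZ'=E_fZ'\le\tau+qe^B\delta .$$

Let $\mathcal G$ be the event that $|p_{y,1}|\le R$ and $|p_{y,a+1}-p_{y,1}p_{y,a}|\le R\delta$ for all $y$ and all $a<n$. By (18) and Markov's inequality, its complement has $g$-probability at most $20qn/R^2$.

On $\mathcal G$, induction on $a$ gives $|p_{y,a}-p_{y,1}^a|\le aR^a\delta$. Hence (15) yields $Z\le Z'+qe^BnR^n\delta$ on $\mathcal G$.

For the complement we use $|Z|\le\log q+B\sum_y|p_{y,1}|$. Together with (18) this gives $(E_g|Z-Z'|^2)^{1/2}\le6qe^B$. By the Cauchy-Schwarz inequality and the choice of $R$ and $\delta$,

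$$E_gZ\le\tau+qe^B\Big(\delta+nR^n\delta+\frac{6\sqrt{20qn}}R\Big)\le2\tau. \tag{19}$$

*The entropy.* The numbers $e^{-Bp_{y,1}-Z}$ form a conditional density for $X_i$ given the earlier features. Entropy is at most cross entropy, so

$$H_g(X_i\mid X_1,\dots,X_{i-1})\le B\,E_g\,p_{X_i,1}(X)+E_gZ .$$

The function $p_{x_i,1}(x)$ has order at most $r_0+1$. Its expectation under $g$ therefore equals its expectation under $f$, which is at most $E_fv_{X_i}(X)+q\delta$. Since $Bq\delta\le\tau$, (16) and (19) give

$$H_g(X_i\mid X_1,\dots,X_{i-1})\le E_SH_f(X_i\mid X_{S_i})+5\tau .$$

The event $i\in S$ is independent of $S_i$. The chain rule thus gives

$$E\,H(f_S)=(1-\eta)\sum_iE_SH_f(X_i\mid X_{S_i}),$$

and summing the previous inequality over $i$ proves (13).

Finally, $H(f)-H(f_S)\ge\sum_{i\notin S}H_f(X_i\mid(X_j)_{j\ne i})$. Taking expectations gives $E\,H(f_S)\le(1-\eta)H(f)+\eta\Gamma(f)$. Now (14) follows from (13) with $g=f^{(r)}$ and from (2). ■

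We can now state the performance bound.

**Theorem 13** *There is an absolute constant $\kappa$ with the following property. Suppose that every class conditional density is a hidden variable model of size $K$, for instance a mixture of at most $K$ product densities. If $0<\varepsilon\le1/2$ and*

$$r\ge\sqrt d\,\big(\log(dqK)/\varepsilon\big)^{\kappa},$$

*then $D\big(f(\cdot|c),f^{(r)}(\cdot|c)\big)\le\varepsilon^2/2$ for every class, and*

$$P(\hat c_B(X)=C)-P(\hat c_r(X)=C)\le\varepsilon .$$

**Proof** Apply (14) to each class, with $\eta=\varepsilon^2/(8\log K)$ and with $\varepsilon^2/4$ in place of $\varepsilon$. The condition on $r$ in Theorem 12 holds if $\kappa$ is large enough. By (3) the divergence is at most $\varepsilon^2/2$, and (1) gives the bound on the loss. ■

The order does not depend on the number of classes. For the latent trait models of Example 2 it is $\sqrt d\,(m\log d/\varepsilon)^{O(1)}$.

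## 8. Classes That Marginals of Lower Order Cannot Separate

The construction below uses Chebyshev extrapolation, which is also the source of the threshold $\sqrt d$ in approximate inclusion-exclusion (Linial and Nisan, 1990).

**Theorem 14** *Let $m\ge1$ be an integer and $d\ge2^{15}m$. There are two equally likely classes on $\{0,1\}^d$, each a mixture of at most $2^{32m}d$ product densities, such that $P(\hat c_B(X)=C)\ge0.94$ and the two classes have the same marginals of every order $r\le\sqrt{md}/192$. For these orders $P(\hat c_r(X)=C)=1/2$.*

**Proof** Let $n=32m$, and let $\pi_2$ be uniform on $\{0,1\}^n$. By Carathéodory's theorem there is a density $\pi_1$ with the same marginals of order $m$ whose support has at most $\sum_{i\le m}\binom ni\le(32e)^m$ points. The points within Hamming distance $2m$ of this support have $\pi_2$-probability at most

$$2^{-n}(32e)^m(16e)^{2m}\le2^{-14}.$$

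Form $n$ blocks of $w=\lfloor d/n\rfloor\ge1024$ features, and set any remaining features to zero. For $\sigma\in\{0,1\}^n$ let $P_{p,\sigma}$ be the product density with success probability $p\sigma_k$ in block $k$. Put

$$\phi_p=\sum_\sigma\big(\pi_1(\sigma)-\pi_2(\sigma)\big)P_{p,\sigma}.$$

Then $\langle\phi_p,\prod_{i\in U}x_i\rangle=p^{|U|}\alpha_U$, where $\alpha_U$ does not depend on $p$ and vanishes for $|U|\le m$.

Take $p_0=8/w$, and estimate $\sigma_k$ by the largest feature value in block $k$. By Markov's inequality, more than $m$ blocks are wrong with probability at most $32e^{-8}<0.011$. Testing whether the estimate lies within distance $m$ of the support of $\pi_1$ shows that $\|\phi_{p_0}\|\ge1.95$.

Put $b=8p_0$ and $r_1=\lfloor m\sqrt w/24\rfloor$. Let $p_1,\dots,p_{r_1+1}$ be the extremal points of the Chebyshev polynomial of degree $r_1$ on $[b,1]$. Let $\gamma_j$ be the Lagrange weights for evaluation at $p_0$. Their signs alternate, so $\sum_j|\gamma_j|$ is the absolute value of that polynomial at $p_0$. Hence

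$$\sum_j|\gamma_j|\le\Big(\frac{1+\sqrt b}{1-\sqrt b}\Big)^{r_1}\le e^{3r_1\sqrt b}\le e^m .$$

The weights $\gamma_j'=\gamma_j(p_0/p_j)^{m+1}$ satisfy $\sum_j|\gamma_j'|\le e^m8^{-m-1}<0.05$. They also satisfy $\sum_j\gamma_j'p_j^k=p_0^k$ for $m<k\le r_1$. Therefore

$$\phi=\phi_{p_0}-\sum_j\gamma_j'\phi_{p_j}$$

has zero marginals of order $r_1$, and $\|\phi\|\ge1.85$.

The function $\phi$ is a combination of at most $2^n(r_1+2)\le2^nd$ product densities. Its coefficients sum to zero, and their absolute values sum to at most $2.1$. Normalize the terms with positive coefficients and those with negative coefficients to obtain mixtures $f_1$ and $f_2$. These have equal marginals of order $r_1$, and $\|f_1-f_2\|\ge1.76$.

The Bayes classifier is correct with probability $\frac12+\frac14\|f_1-f_2\|\ge0.94$. Since $w\ge d/(64m)$, every integer $r\le\sqrt{md}/192$ is at most $r_1$. For such $r$ we have $f_1^{(r)}=f_2^{(r)}$, so $\hat c_r$ is constant when ties go to a fixed class. ■

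Exchanging the two labels leaves the marginals unchanged. Hence every classifier computed from these marginals loses at least $0.44$ on one of the two problems.

## 9. Summary

For classes that are hidden variable models of size $K$, the maximum entropy classifier built from exact marginals of order $\sqrt d\,(\log(dqK)/\varepsilon)^\kappa$ loses at most $\varepsilon$ (Theorem 13). This rests on an entropy inequality for all covered densities (Theorem 12). For a fixed loss below $0.44$, and for $K$ and $q$ polynomial in $d$ with $K\ge2^{32}d$, the order required in the worst case is $\sqrt d$ up to logarithmic factors (Theorems 13 and 14).

The optimal powers of $\log K$ and $1/\varepsilon$ remain open. We have not treated the estimation of the marginals from data or the cost of computing $f^{(r)}$.
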